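# How many scores does a robust reject option model need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the out-of-distribution (OOD) inputs have a known distribution, two fixed scores yield an optimal selective classifier throughout the range of operating points. We ask how many scores are needed when the false positive rate must be guaranteed for a whole class of OOD distributions. For a divergence ball, the usual two scores suffice. For OOD inputs that an adversary may perturb, the worst-case number of scores needed to come within $\varepsilon$ of every operating point is $\Theta(\varepsilon^{-2/3})$. This holds although misclassification detection, robust OOD detection and every fixed weighting of the two are each solved by one score. For arbitrary classes, the number is $\Theta(\varepsilon^{-1})$. The upper bounds in the last two cases use only randomized thresholding of individual scores. The lower bounds allow arbitrary scores, polynomial combination rules chosen anew at each operating point, and randomization.

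## 1 Introduction

A selective classifier deployed in an open environment has two reasons to reject an input. The input may be an in-distribution (ID) sample that is likely to be misclassified, or it may be an OOD sample. Franc, Prusa and Paplham [1] formalized this task by the Cost-based, Bounded TPR-FPR and Bounded Precision-Recall models. In all three, the optimal strategy thresholds $r(x)+\mu g(x)$, where $r$ is the conditional risk and $g$ is the OOD/ID likelihood ratio. Neither score depends on the operating point. One can therefore build two detectors once and meet new requirements by retuning two numbers. Related two-score optimality theorems appear in [2, 3, 4], and practical methods with two scores in [5, 6].

The analysis in [1] concerns one fixed OOD distribution, which is usually the least reliable part of the model. It may be misspecified, it may be any of several sources, or its samples may be perturbed to pass the detector [7]. For OOD detection alone, uncertainty of this kind often leaves the structure of the solution intact. Huber and Strassen [8] showed that, for classes given by 2-alternating capacities, one robust likelihood ratio is minimax at all thresholds; see also [9]. One might expect to substitute this ratio for $g$ and keep the double-score method.

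We show that this expectation is false, and we answer the resulting question: how many fixed scores are needed so that post-hoc tuning comes within $\varepsilon$ of every operating point? Our contributions are as follows. (i) For divergence balls, the nominal scores $r$ and $g$ suffice. (ii) For classes of Huber–Strassen type, which include adversarial perturbations, $O(\varepsilon^{-2/3})$ scores suffice. (iii) This order is necessary, already for $\ell_2$ or $\ell_\infty$ perturbations in $\mathbb R^6$. (iv) For arbitrary classes, the sharp order is $\varepsilon^{-1}$. Items (ii) and (iii) are the main result. To our knowledge, the number of scores has not been studied before.

## 2 Reject option models with an uncertain OOD distribution

We follow the setup of [1] and regard all distributions as given. Let $P_I$ be the distribution of ID inputs on a measurable space $\mathcal X$. Fix an ID classifier and a loss with values in $[0,1]$, and let $r\colon\mathcal X\to[0,1]$ be the conditional risk. A selective function is a measurable map $c\colon\mathcal X\to[0,1]$ giving the probability of acceptance. We write $[\![\cdot]\!]$ for an indicator and identify a set with its indicator.

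Let $\mathcal P$ be a nonempty class of OOD distributions. Define the true positive rate (TPR), the accepted loss and the worst-case false positive rate (FPR) by

$$
\phi(c)=\mathbb E_{P_I}[c],\qquad L(c)=\mathbb E_{P_I}[r\,c],\qquad \rho(c)=\sup_{Q\in\mathcal P}\mathbb E_Q[c].
$$

The functional $\rho$ is convex, monotone and positively homogeneous. The selective risk is $R^S(c)=L(c)/\phi(c)$.

**Problem 1 (Robust Bounded TPR-FPR model).** Given $\phi_{\min}>0$ and $\rho_{\max}$, solve

$$
\inf_c R^S(c)\qquad\text{s.t.}\qquad \phi(c)\ge\phi_{\min},\quad \rho(c)\le\rho_{\max}.
$$

The other two models of [1] extend in the same way. A bound on the worst-case precision replaces the second constraint by $\rho(c)\le\beta\phi(c)$ for some $\beta\ge0$. Up to a constant, the worst-case cost-based risk is

$$
J(c)=w_1L(c)+w_2\rho(c)-w_3\phi(c),\qquad w_1,w_2,w_3\ge0. \tag{1}
$$

### 2.1 Methods with $k$ scores

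**Definition 1 ($k$-score method).** A $k$-score method is a measurable map $S\colon\mathcal X\to\mathbb R^k$. Its *linear rules* are $[\![\langle w,S(x)\rangle\le\lambda]\!]$ and $[\![\langle w,S(x)\rangle<\lambda]\!]$, where $w\in\mathbb R^k$ and $\lambda\in\mathbb R$. Their convex hull is denoted by $\mathcal C(S)$.

An *$(m,D)$-rule* is any Boolean function of the signs of $m$ polynomials in $S(x)$ of degree at most $D$, where $m,D\ge1$. The convex hull of all $(m,D)$-rules is denoted by $\mathcal C_{m,D}(S)$.

We prove upper bounds for $\mathcal C(S)$ and lower bounds for the larger family $\mathcal C_{m,D}(S)$. The latter includes, for example, cascades of $m$ detectors. Some restriction on the rules is unavoidable, because the digits of one real score can encode the whole input.

**Definition 2 (Completeness).** A family $\mathcal C$ of selective functions is *$\varepsilon$-complete* if, for every selective function $c$, there is $c'\in\mathcal C$ with

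$$
L(c')\le L(c)+\varepsilon,\qquad \rho(c')\le\rho(c)+\varepsilon,\qquad \phi(c')\ge\phi(c)-\varepsilon.
$$

The scores may depend on the distributions and on $\varepsilon$, but not on the operating point. The next statement relates completeness to Problem 1.

**Proposition 1.** *Let $\mathcal C$ be a convex family containing $c\equiv0$.*

*(a) Suppose that $\mathcal C$ is $\varepsilon$-complete and that some selective function meets both constraints of Problem 1 with slack $\Delta\ge\varepsilon$. Then, for every feasible $c$, the family contains a feasible function with selective risk at most $R^S(c)+4\varepsilon/(\Delta\phi_{\min})$.*

*(b) Suppose that, for all feasible targets, some member of $\mathcal C$ violates each constraint by at most $\varepsilon$ and has selective risk at most $\varepsilon$ above the optimum. Then $\mathcal C$ is $\varepsilon$-complete. This also holds for the model with the constraint $\rho\le\beta\phi$.*

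### 2.2 Divergence balls

Let $P_O$ be a nominal OOD distribution, and let $f\colon[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous with $f(1)=0$. The divergence ball of radius $\delta\ge0$ is

$$
\mathcal P=\{Q\ll P_O \mid \mathbb E_{P_O}f(dQ/dP_O)\le\delta\}.
$$

This covers Kullback–Leibler and $\chi^2$ balls, as well as constant bounds on the density ratio.

**Theorem 1.** *Let $P_I$ and $P_O$ be mutually absolutely continuous, and let $g=dP_O/dP_I$. For every divergence ball around $P_O$, the family $\mathcal C(r,g)$ is $\varepsilon$-complete for all $\varepsilon>0$.*

The same two scores thus serve all divergences and all radii.

**Relation to robust Neyman–Pearson problems.** The proof adapts the rearrangement argument used for law-invariant risk measures [10]. It relies on the fact that $\rho(c)$ depends only on the distribution of $c(x)$ under $P_O$. The next model lacks this property.

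### 2.3 Adversarial perturbations and layered classes

Let $\mathcal X$ be a finite-dimensional normed space. In the *perturbation model*, $\mathcal P$ consists of the distributions of all $x'$ such that $\|x'-x\|\le\delta$ almost surely, where $x\sim P_O$. Then

$$
\rho(c)=\mathbb E_{x\sim P_O}\sup_{\|x'-x\|\le\delta}c(x'). \tag{2}
$$

This is immediate for finitely supported $P_O$. In general it follows by measurable selection [11, Ch. 7].

**Definition 3 (Layered class).** The class $\mathcal P$ is *layered* if every selective function satisfies

$$
\rho(c)=\int_0^1\rho([\![c>t]\!])\,dt. \tag{3}
$$

The perturbation model is layered by (2). On a finite space, (3) says that $\rho$ is the Choquet integral of a 2-alternating capacity, which is the setting of [8].

Layered classes behave well as long as the trade-off is fixed. For each $\theta\in[0,1]$, one score minimizes $(1-\theta)L+\theta\rho$ at all values of TPR. This holds exactly on finite spaces and to any accuracy in general (Lemmas 1 and 2). The difficulty lies in how this score changes with $\theta$.

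**Example.** Take three equally likely ID inputs $u,z,z'$ with risks $0,\frac12,\frac12$. An OOD input of probability $\frac14$ can be perturbed into $z$ only. Another, of probability $\frac34$, can be perturbed into $u$ or $z'$. At the targets $(\phi_{\min},\rho_{\max})=(\frac13,\frac14)$, the only feasible decision accepts $z$ alone. At $(\frac23,\frac34)$, the optimal decision accepts exactly $u$ and $z'$. Two inputs of equal risk have changed order, which is impossible for $r+\mu g$ with a fixed $g$ and $\mu>0$. The reason is that $z'$ adds nothing to the FPR once $u$ is accepted.

The following two theorems determine how many scores this effect can force.

**Theorem 2.** *For every $P_I$ and $r$, every layered class and every integer $N\ge1$, there is a method $S$ with at most $5N+1$ scores such that $\mathcal C(S)$ is $2N^{-3/2}$-complete. Mixtures of four rules, each thresholding a single score, suffice.*

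**Theorem 3.** *Let $n\ge1$, and equip $\mathbb R^6$ with the $\ell_2$ or the $\ell_\infty$ norm. There is an instance of the perturbation model such that, for all $m,D$ and every $k$-score method $S$ for which $\mathcal C_{m,D}(S)$ is $(50n)^{-3}$-complete,*

$$
k\ge\frac{n^2}{4\log_2(64mD)}. \tag{4}
$$

*The instance has finitely supported $P_I$ and $P_O$, two labels, the 0/1-loss and the Bayes ID classifier.*

Taking $N=\lceil(2/\varepsilon)^{2/3}\rceil$ and $n=\lfloor\varepsilon^{-1/3}/50\rfloor$ gives the order $\varepsilon^{-2/3}$ on both sides. In particular, no fixed number of scores can replace the pair $(r,g)$. Moreover, Theorem 2 never adds two scores together. In the worst case, linear or bounded-degree combinations therefore save only a constant factor over a list of separate detectors.

**Relation to parametric optimization.** The single score for a fixed $\theta$ comes from the nesting of minimizers of submodular functions [12]. Submodularity of adversarial risk is used in [13]. The closest negative result we know is that of Allman, Lo and McCormick [14], who show that a monotone minimum cut problem with two parameters can have exponentially many distinct solutions. Their result counts exact solutions. Ours concerns approximate solutions and the dimension of a representation shared by all of them.

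The proof of Theorem 2 uses the chord estimate familiar from sandwich approximation of convex curves [15]. The additional step is to choose the weights $\theta$ for all values of TPR at once. The proof of Theorem 3 uses sign-pattern counting as in [16, 17]. Its new ingredient is an instance that forces $n^2$ independent decisions with a margin of order $n^{-3}$.

### 2.4 Arbitrary classes

A class need not be layered even if it is finite. Finite classes arise when one FPR bound must hold on each of several OOD datasets.

**Theorem 4.** *(a) There is an absolute constant $C$ such that, for every $P_I$, $r$, $\mathcal P$ and $\varepsilon\in(0,1)$, some method $S$ with at most $C/\varepsilon$ scores makes $\mathcal C(S)$ $\varepsilon$-complete.*

*(b) For every $n\ge1$ there is an instance with finite $\mathcal X$ and $|\mathcal P|=n^2$ such that (4) holds whenever $\mathcal C_{m,D}(S)$ is $(80n)^{-2}$-complete.*

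Part (a) follows from classical polytope approximation [18], and part (b) shows that it is sharp. Part (b) also shows that exact optimality can require a number of scores proportional to the number of OOD sources.

### 2.5 Summary

The table gives the worst-case number of scores needed for $\varepsilon$-completeness. It applies to linear rules and to $(m,D)$-rules with fixed $m$ and $D$.

| Class of OOD distributions | Number of scores |
|---|---|
| Divergence ball | at most $2$ |
| $\ell_2$ or $\ell_\infty$ perturbations in $\mathbb R^6$ | $\Theta(\varepsilon^{-2/3})$ |
| Any layered class | $\Theta(\varepsilon^{-2/3})$ |
| Any class | $\Theta(\varepsilon^{-1})$ |

The lower bounds apply to all three rejection models. For the two constrained models this follows from Proposition 1(b). For the cost-based model it follows because the proofs use only objectives of the form (1) with bounded weights.

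## 3 Conclusions

Whether a double-score method remains optimal under OOD uncertainty depends on the kind of uncertainty. It remains optimal when the OOD inputs are reweighted within a divergence ball. When they can be moved, the required number of scores grows as $\varepsilon^{-2/3}$, although each fixed trade-off is still solved by one score. A robust detector may therefore have to be rebuilt when the requirements change, or take the operating point as an input.

These are worst-case statements about representation. The hard instances have exponentially many support points, and we have not optimized the constants. We do not determine the order for perturbations in dimensions below six, or the cost of learning the scores from data.

## Supplementary material

Appendix A contains all proofs, in the order of the statements.

- A.1 relates completeness to the constrained models (Proposition 1).
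- A.2 treats divergence balls (Theorem 1).
- A.3 constructs the scores for layered classes (Theorem 2).
- A.4 gives a counting lemma and the hard perturbation instance (Theorem 3).
- A.5 treats arbitrary classes (Theorem 4).

## A Proofs of the results of Sec. 2

### A.1 Proof of Proposition 1

(a) Let $c_0$ have slack $\Delta$. Let $c',c_0'\in\mathcal C$ approximate $c,c_0$ as in Definition 2. Put $\alpha=\varepsilon/\Delta$ and $c''=(1-\alpha)c'+\alpha c_0'$. The mixture gains slack $\alpha\Delta$ and loses at most $\varepsilon$ in each constraint, so it is feasible. Also,

$$
L(c'')\le L(c)+\alpha+\varepsilon,\qquad \phi(c'')\ge\phi(c)-\alpha-\varepsilon.
$$

Since $R^S(c)\le1$ and $\varepsilon\le\alpha$, we get $L(c'')\le R^S(c)\phi(c'')+4\alpha$. Divide by $\phi(c'')\ge\phi_{\min}$.

(b) If $\phi(c)=0$, take $c'\equiv0$. Otherwise use the targets $\phi_{\min}=\phi(c)$ and $\rho_{\max}=\rho(c)$, or $\beta=\rho(c)/\phi(c)$ in the precision model. Let $c'$ be the assumed approximate solution. If $\phi(c')>\phi(c)$, multiply $c'$ by $\phi(c)/\phi(c')$. This preserves its selective risk, its membership in $\mathcal C$ and the relaxed constraints. In both models we now have $\phi(c)-\varepsilon\le\phi(c')\le\phi(c)$ and $\rho(c')\le\rho(c)+\varepsilon$. Finally, $L(c')\le(R^S(c)+\varepsilon)\phi(c)\le L(c)+\varepsilon$. ∎

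### A.2 Proof of Theorem 1

The set $\{(L,\rho,-\phi)(c')\mid c'\in\mathcal C(r,g)\}+\mathbb R_+^3$ is convex. We must show that its closure contains $(L,\rho,-\phi)(c)$ for every $c$. By separation, it suffices to prove

$$
\inf_{c'\in\mathcal C(r,g)}J(c')\le J(c)
$$

for each objective (1). Put $H=(w_3-w_1r)/g$. This function is $P_O$-integrable, and $J(c)=w_2\rho(c)-\mathbb E_{P_O}[Hc]$.

Let $x\sim P_O$, and let $F_c^{-1}$ and $F_H^{-1}$ be the quantile functions of $c(x)$ and $H(x)$. On an enlarged probability space, take a uniform variable $U$ with $c(x)=F_c^{-1}(U)$ almost surely. Put $H^*=F_H^{-1}(U)$. Then $H^*$ has the distribution of $H(x)$, and $\mathbb E[c(x)\mid H^*]=\psi(H^*)$ for a nondecreasing function $\psi\colon\mathbb R\to[0,1]$.

Define $\tilde c=\psi\circ H$. The Hardy–Littlewood rearrangement inequality gives

$$
\mathbb E_{P_O}[H\tilde c]=\mathbb E[H^*c(x)]\ge\mathbb E_{P_O}[Hc].
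$$

Next let $q=dQ/dP_O$ with $Q\in\mathcal P$. Write $\mathbb E_{P_O}[q\mid H]=\bar q(H)$, and put $q'(x)=\mathbb E[\bar q(H^*)\mid x]$. Two applications of Jensen's inequality show that $q'$ is the density of a member of $\mathcal P$. Moreover,

$$
\mathbb E_{P_O}[q\tilde c]=\mathbb E[\bar q(H^*)\psi(H^*)]=\mathbb E[\bar q(H^*)c(x)]=\mathbb E_{P_O}[q'c]\le\rho(c).
$$

Hence $\rho(\tilde c)\le\rho(c)$ and $J(\tilde c)\le J(c)$.

Every set $\{\tilde c>t\}$ is empty, equals $\mathcal X$, or has the form $\{H>\tau\}$ or $\{H\ge\tau\}$. The last two are the linear rules $w_1r+\tau g<w_3$ and $w_1r+\tau g\le w_3$. Thus $\tilde c$ is a uniform limit of members of $\mathcal C(r,g)$. Since $J$ is continuous in the uniform norm, the claim follows. ∎

### A.3 Proof of Theorem 2

We reduce to a finite space, construct one score for each weight $\theta$, and then choose the weights.

**Lemma 1.** *For every $\eta>0$ there is a finite measurable partition of $\mathcal X$ such that the selective functions constant on its cells form an $\eta$-complete family.*

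*Proof.* The attainable triples $(L,\rho,\phi)$ lie in $[0,1]^3$. Choose finitely many selective functions whose triples form an $\eta/2$-net of this set. Round each function down to multiples of $\eta/2$. This does not increase $L$ or $\rho$, and it decreases $\phi$ by at most $\eta/2$. Take the partition generated by the rounded functions. ∎

Fix this partition for $\eta=\frac12N^{-3/2}$. In the rest of A.3, all sets are unions of cells and all selective functions are constant on cells.

**Lemma 2.** *For each $\theta\in[0,1]$ there are a score $s_\theta$ and selective functions $c_{\theta,t}$, $t\in[0,1]$, with the following properties.*

1. *$c_{\theta,t}$ minimizes $(1-\theta)L+\theta\rho$ subject to $\phi=t$.*
2. *$c_{\theta,t}$ is pointwise nondecreasing and continuous in $t$.*
3. *$c_{\theta,t}$ is a mixture of two threshold rules for $s_\theta$.*

*Proof.* By (3) and convexity,

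$$
\rho(A\cup B)+\rho(A\cap B)=2\rho\big(\tfrac12(1_A+1_B)\big)\le\rho(A)+\rho(B).
$$

Hence $F=(1-\theta)L+\theta\rho$ is submodular on sets.

Let $V\colon[0,1]\to\mathbb R$ be the lower convex envelope of the finitely many points $(\phi(A),F(A))$. Let its vertices be at $0=t_0<\dots<t_\nu=1$. Choose $\lambda_0<\dots<\lambda_\nu$ so that $t_j$ is the unique minimizer of $V(t)-\lambda_jt$. Every set $A$ minimizing $F_j=F-\lambda_j\phi$ then has $\phi(A)=t_j$ and $F(A)=V(t_j)$.

If $A$ minimizes $F_j$ and $B$ minimizes $F_{j+1}$, then

$$
F_{j+1}(A\cup B)-F_{j+1}(B)\le F_{j+1}(A)-F_{j+1}(A\cap B)\le F_j(A)-F_j(A\cap B)\le0.
$$

So $A\cup B$ also minimizes $F_{j+1}$. We can therefore choose nested minimizers $A_0\subseteq\dots\subseteq A_\nu$. They are sublevel sets of the score $s_\theta(x)=|\{j\mid x\notin A_j\}|$.

For $t\in[t_j,t_{j+1}]$, let $c_{\theta,t}$ be the mixture of $A_j$ and $A_{j+1}$ with TPR $t$. Convexity gives $F(c_{\theta,t})\le V(t)$. For any $c$ with $\phi(c)=t$, identity (3) and Jensen's inequality give

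$$
F(c)=\int_0^1F([\![c>u]\!])\,du\ge\int_0^1V\big(\phi([\![c>u]\!])\big)\,du\ge V(t).\qquad∎
$$

**Comparing two weights.** Define

$$
L_\theta(t)=L(c_{\theta,t}),\qquad G_\theta(t)=L(c_{\theta,t})-\rho(c_{\theta,t}),\qquad U_\theta=\int_0^1G_\theta(t)\,dt\in[-1,1].
$$

For $\theta<\theta'$, write $\Delta L=L_{\theta'}-L_\theta$, and define $\Delta G$ and $\Delta U$ likewise. The objective in Lemma 2 equals $L-\theta(L-\rho)$. Optimality at the two weights therefore gives

$$
\theta\,\Delta G(t)\le\Delta L(t)\le\theta'\,\Delta G(t). \tag{5}
$$

It follows that $\Delta G\ge0$, that $\Delta L\ge0$, and that $U_\theta$ is nondecreasing in $\theta$.

Since $c_{\theta,t}$ is nondecreasing in $t$ and $0\le r\le1$, each $L_\theta$ is nondecreasing and 1-Lipschitz. Hence $\Delta L$ is 1-Lipschitz. It vanishes at $t=0$ and $t=1$. For each $t$, the region under its graph thus contains a triangle of height $\Delta L(t)$ and base $2\Delta L(t)$. By (5),

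$$
\Delta L(t)^2\le\int_0^1\Delta L(u)\,du\le\theta'\Delta U.
$$

For $\theta>0$, using (5) again gives a bound that is uniform in $t$:

$$
\Delta G(t)\le\frac{\sqrt{\theta'\Delta U}}{\theta}. \tag{6}
$$

**Choosing the weights.** Divide $[0,1]$ into $N^2$ equal steps. Let $\Theta$ contain the points $(i/N)^2$ for $i=0,\dots,N$, and both endpoints of every step across which $\lfloor NU_\theta\rfloor$ changes. There are at most $2N$ such steps, so $|\Theta|\le5N+1$. We claim that consecutive points $\theta<\theta'$ of $\Theta$ satisfy

$$
(\theta'-\theta)\,\Delta G(t)\le6N^{-3/2}\qquad\text{for all }t. \tag{7}
$$

If the points are one step apart, the left side is at most $2N^{-2}$. Otherwise $\lfloor NU\rfloor$ is constant between them, so $\Delta U<1/N$. In this case both points lie in an interval $[(i/N)^2,((i+1)/N)^2]$ with $i\ge1$, because the interval with $i=0$ is a single step. Therefore

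$$
\frac{(\theta'-\theta)\sqrt{\theta'}}{\theta}\le\frac{(2i+1)(i+1)}{i^2N}\le\frac6N,
$$

and (6) gives (7).

**Approximating a selective function.** Let $S=(s_\theta)_{\theta\in\Theta}$. Given $c$, put $t=\phi(c)$ and $G=L(c)-\rho(c)$. We omit the argument $t$ below.

If $G\le G_0$, take $c'=c_{0,t}$. Then $L(c')\le L(c)$ by optimality, and $\rho(c')=L(c')-G_0\le\rho(c)$. If $G\ge G_1$, take $c'=c_{1,t}$. Then $\rho(c')\le\rho(c)$, and $L(c')=\rho(c')+G_1\le L(c)$.

Otherwise $G=(1-\alpha)G_\theta+\alpha G_{\theta'}$ for consecutive $\theta<\theta'$ in $\Theta$ and some $\alpha\in[0,1]$. Take $c'=(1-\alpha)c_{\theta,t}+\alpha c_{\theta',t}$. Optimality gives

$$
L(c)\ge L_\theta+\theta\alpha\,\Delta G,\qquad L(c)\ge L_{\theta'}-\theta'(1-\alpha)\,\Delta G.
$$

Adding these inequalities with weights $1-\alpha$ and $\alpha$, and using (7), we get

$$
L(c')-L(c)\le\alpha(1-\alpha)(\theta'-\theta)\Delta G\le\tfrac32N^{-3/2}.
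$$

By convexity, $\rho(c')\le L(c')-G\le\rho(c)+\frac32N^{-3/2}$.

In every case $\phi(c')=\phi(c)$, and $c'$ mixes at most four threshold rules. Adding the error $\eta$ from Lemma 1 proves the theorem. ∎

### A.4 Proof of Theorem 3

We use Warren's bound [19] in the form given in [20]. If $s\ge k$, then $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDs/k)^k$ sign vectors in $\{-,0,+\}^s$.

**Lemma 3.** *Let $\mathcal X$ contain points $z_\sigma$ indexed by $\sigma\in\{-1,1\}^K$, and put*

$$
\mathrm{err}_l(c)=2^{-K}\sum_\sigma\big|c(z_\sigma)-[\![\sigma_l=1]\!]\big|.
$$

*Let $\gamma>0$. Suppose that for each $l=1,\dots,K$ there are an objective $J_l$ of the form (1), with weights summing to at most $10$, and a selective function $c_l$ such that*

$$
J_l(c)-J_l(c_l)\ge\gamma\,\mathrm{err}_l(c)\qquad\text{for all }c. \tag{8}
$$

*If $S$ has $k$ scores and $\mathcal C_{m,D}(S)$ is $\gamma/100$-complete, then $k\ge K/(4\log_2(64mD))$.*

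*Proof.* Completeness applied to $c_l$ gives a member $c'$ with $J_l(c')\le J_l(c_l)+\gamma/10$. By (8), $\mathrm{err}_l(c')\le1/10$. The functional $\mathrm{err}_l$ is affine on selective functions, so one of the rules mixed in $c'$ also has error at most $1/10$. Fix such a rule for each $l$.

Let $\sigma$ be uniform, and let $\hat\sigma$ list the decisions of these $K$ rules at $z_\sigma$. The binary entropy of $1/10$ is below $1/2$. By Fano's inequality in each coordinate, the entropy of $\sigma$ given $\hat\sigma$ is at most $K/2$ bits. Hence $\hat\sigma$ takes at least $2^{K/2}$ values.

On the other hand, $\hat\sigma$ is determined by the signs of $mK$ polynomials at $S(z_\sigma)$. We may assume $k\le K$. With $y=K/k$, Warren's bound gives

$$
y/2\le\log_2(8e\,mD)+\log_2y.
$$

Since $\log_2y\le y/4+1.1$ and $\log_2(8e)<4.5$, we obtain $y\le4\log_2(64mD)$. ∎

**Construction.** Put $K=n^2$ and $M=200n^2$. Give the pair $(p,q)\in\{1,\dots,n\}^2$ the index $\langle p,q\rangle=n(p-1)+q$. For each $\sigma\in\{-1,1\}^K$ we build a separate block of inputs, with the convention $\sigma_0=1$. The ID points of a block have the following unnormalized weights and risks.

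| ID point | Weight | Risk |
|---|---|---|
| $a_p$, $1\le p\le n+1$ | $2M$ | $0$ |
| $b_q$, $1\le q\le n$ | $M$ | $1/4$ |
| $d_{pq}$, $1\le p,q\le n$ | $5$ | $1/4$ |
| $z$ | $M$ | $1/2$ |

All risks are at most $1/2$, so they are Bayes risks for two labels and the 0/1-loss. The total ID weight of a block is $W=600n^3+605n^2\le1205n^3$.

The points $a_p$ and $b_q$ will act as the two digits of a counter in base $n$, whose state is set by the operating point. The points $d_{pq}$ decode the state. In state $l$ they make it profitable to accept $z$ exactly when $\sigma_l=1$.

We specify each OOD point by its *reach*, the set of ID points within distance $\delta$ of it. Let

$$
C_p=300n^2+14n+18+(92n-16)p.
$$

| Reach of the OOD point | Weight |
|---|---|
| $\{a_p\}$, $p\le n+1$ | $2C_p-106n$ |
| $\{b_q\}$ | $M+10q$ |
| $\{z\}$ | $8n^2-\sigma_K$ |
| $\{a_p,z\}$, $p\le n$ | $90n$ |
| $\{d_{pq},a_p\}$ | $8$ |
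| $\{d_{pq},a_{p+1},b_q\}$ | $8$ |
| $\{d_{pq},z\}$ | $2+\sigma_{\langle p,q\rangle}-\sigma_{\langle p,q\rangle-1}\in\{0,2,4\}$ |

All weights are nonnegative. Each weight in the first row is at most $862n^2\le6M$, and each in the second is at most $3M$. The remaining rows sum to at most $119n^2\le3M$. The total OOD weight of a block is thus at most $3W$.

**Placement in $\mathbb R^6$.** Divide the ID points into three groups: the $a_p$, the $d_{pq}$, and the $b_q$ together with $z$. Each reach contains at most one point of each group. Write $\mathbb R^6=\mathbb R^2\times\mathbb R^2\times\mathbb R^2$, and assign one coordinate plane to each group. Place the group at distinct points of the open positive quarter of the unit circle in its plane. Set $\delta=2$. For a prescribed reach $\Gamma$, let $v=\sum_{x\in\Gamma}x$.

- For $\ell_2$, put the OOD point at $Rv$, where $R>0$ solves $|\Gamma|R^2-2R+1=4$. Its squared distance from an ID point $y$ is $4+2R(1-v\cdot y)$. We have $v\cdot y=1$ for $y\in\Gamma$, and $v\cdot y<1$ otherwise.
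- For $\ell_\infty$, put it at $v-(2,\dots,2)$. An ID point $y$ is within distance $2$ exactly when $y\le v$ coordinatewise, which holds exactly when $y\in\Gamma$.

In both cases the reach is $\Gamma$. Translate the $2^K$ blocks far apart, and let $z_\sigma$ be the point $z$ of block $\sigma$. To obtain probabilities, divide the ID weights by $2^KW$ and the OOD weights by $3\cdot2^KW$. Put the remaining OOD probability at a point with empty reach.

**Operating points.** Fix $l=\langle i,j\rangle$, and define

$$
B=M+8(n-i)+10j+9,\qquad Z=100n^2-2l-90ni.
$$

Then $M\le B\le1.1M$, $\ 0\le Z\le M/2$, and $2B-Z=C_i+22j$. Take

$$
J_l=\frac{4(B-Z)}{M}\,L+3\rho-\frac{2B-Z}{M}\,\phi.
$$

Its weights are positive and sum to at most $9.6$.

For a set $A$ of ID points, $WJ_l(A)$ is the average over the blocks of

$$
\Phi_\sigma(A)=\big(\text{weight of the OOD points whose reach meets }A\big)-\sum_{x\in A}\mathrm{val}(x),
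$$

where both terms are restricted to block $\sigma$ and

$$
\mathrm{val}(a_p)=2C_i+44j,\quad \mathrm{val}(b_q)=B,\quad \mathrm{val}(d_{pq})=5B/M\in[5,5.5],\quad \mathrm{val}(z)=Z.
$$

In block $\sigma$, let $A^*$ consist of the $a_p$ with $p\le i$, the $b_q$ with $q\le j$, the $d_{pq}$ with $\langle p,q\rangle\le l$, and also $z$ if $\sigma_l=1$.

**Claim.** *Every set $A$ of ID points of the block satisfies $\Phi_\sigma(A)-\Phi_\sigma(A^*)\ge|A\triangle A^*|$.*

*Proof of the claim.* Given the decisions on all other points, the *price* of $x$ is the total weight of the OOD points that reach $x$ and reach no other accepted point. The *gain* of $x$ is its value minus its price. Accepting $x$ lowers $\Phi_\sigma$ by its gain.

We turn $A$ into $A^*$ in five stages. In each stage, the points of earlier stages already agree with $A^*$, and all other decisions are arbitrary. We show that the gain is at least $1$ for points in $A^*$ and at most $-1$ for the others.

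1. *The points $a_p$.* The OOD points that $a_p$ shares with other ID points weigh at most $90n+8n+8n=106n$. Its price therefore lies in $[2C_p-106n,\,2C_p]$. For $p\le i$ the gain is at least $44$. For $p>i$ it is at most $44n-2(92n-16)+106n=32-34n\le-2$.

2. *The points $d_{pq}$ with $p>i$.* The point $a_p$ is rejected, so the price is at least $8$. The gain is at most $-2.5$.

3. *The points $b_q$.* The reach $\{d_{pq},a_{p+1},b_q\}$ contributes $0$ to the price when $p<i$, and $8$ when $p>i$. For $p=i$ it contributes $0$ or $8$. The gain is thus $10(j-q)+9$ or $10(j-q)+1$. This is at least $1$ for $q\le j$, and at most $-1$ for $q>j$.

4. *The points $d_{pq}$ with $p\le i$.* The point $a_p$ is accepted. One of $a_{p+1},b_q$ is accepted exactly when $p<i$ or $q\le j$, that is, when $\langle p,q\rangle\le l$. In that case the price is at most $4$ and the gain is at least $1$. Otherwise the price is at least $8$ and the gain is at most $-2.5$.

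5. *The point $z$.* Its price is
$$
8n^2-\sigma_K+90n(n-i)+\sum_{l'=l+1}^{K}(2+\sigma_{l'}-\sigma_{l'-1})=Z-\sigma_l.
$$
The gain is therefore $\sigma_l$.

Each correction lowers $\Phi_\sigma$ by at least $1$, which proves the claim. ∎

Let $c_l$ be the indicator of the union of the sets $A^*$ over all blocks. By the claim, (8) holds with $\gamma=1/W$ whenever $c$ is the indicator of a set of ID points.

For a general $c$, first set $c$ to zero outside the ID points. This does not increase $J_l$ and does not change $\mathrm{err}_l$. By (3), both quantities are then integrals of their values on the level sets $\{c>t\}$. Hence (8) holds for all $c$.

Finally, $(50n)^{-3}\le1/(120500\,n^3)\le\gamma/100$. Lemma 3 with $K=n^2$ gives (4). ∎

### A.5 Proof of Theorem 4

**(a)** We use the theorem of Bronshtein and Ivanov [18] in dimension three. Every compact convex subset of $[0,1]^3$ is within Hausdorff distance $\eta$ of a polytope with $O(1/\eta)$ vertices.

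Apply it with $\eta=\varepsilon/4$ to the closed convex hull of the attainable triples $(L,\rho,\phi)$. The $j$-th vertex is within $\varepsilon/3$ of a finite convex combination $y_j$ of attainable triples. Let $s_j$ be the corresponding combination of selective functions. Its values of $L$ and $\phi$ equal those in $y_j$, and its value of $\rho$ is no larger.

Every attainable triple is within $2\varepsilon/3$ of a convex combination of the $y_j$. By convexity of $\rho$, the convex hull of the $s_j$ is therefore $2\varepsilon/3$-complete. Round each $s_j$ down to multiples of $\varepsilon/3$, and use the rounded functions as scores. Each of them is a finite mixture of its own threshold rules, so $\mathcal C(S)$ is $\varepsilon$-complete.

**(b)** Let $K=n^2$ and $\eta=1/(16n^2)$. The space consists of $x_0,x_1,x_2,x_\infty$ and the points $z_\sigma$ for $\sigma\in\{-1,1\}^K$. Each of $x_0,x_1,x_2$ has ID probability $1/4$. The points $z_\sigma$ share the remaining $1/4$ equally. The risk is $1/2$ at $x_1$ and $0$ elsewhere.

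For $l=\langle i,j\rangle$, put

$$
v_l=(\alpha_l,\beta_l)=\Big(\frac34+\frac{i}{4n},\ \frac14+\frac{j}{4n}\Big),\qquad \kappa_l=\frac34-\frac12\|v_l\|_2^2\in[0,\alpha_l].
$$

Define a distribution $Q_l$ and a selective function $c_l$ as follows.

| | $x_0$ | $x_1$ | $x_2$ | $z_\sigma$ |
|---|---|---|---|---|
| $Q_l(x)/P_I(x)$ | $\alpha_l$ | $\beta_l$ | $\kappa_l$ | $\alpha_l-\eta\sigma_l$ |
| $c_l(x)$ | $\alpha_l-\frac12$ | $\beta_l$ | $1$ | $[\![\sigma_l=1]\!]$ |

The listed masses of $Q_l$ sum to $(2\alpha_l+\beta_l+\kappa_l)/4\le1$. Put the rest at $x_\infty$, and set $c_l(x_\infty)=0$. Let $\mathcal P=\{Q_1,\dots,Q_K\}$.

The coordinates of a uniform $\sigma$ are independent, so

$$
4\,\mathbb E_{Q_{l'}}[c_l]=v_l\cdot v_{l'}+\kappa_{l'}-\frac\eta2[\![l'=l]\!]
=\frac34+\frac12\|v_l\|_2^2-\frac12\|v_l-v_{l'}\|_2^2-\frac\eta2[\![l'=l]\!].
$$

For $l'\ne l$ we have $\|v_l-v_{l'}\|_2^2\ge\eta$. The maximum over $l'$ is thus attained at $l'=l$, and $\rho(c_l)=\mathbb E_{Q_l}[c_l]$.

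Take $J_l=2(\alpha_l-\beta_l)L+\rho-\alpha_l\phi$. Its weights are positive and sum to at most $3.5$. For any $c$ we have $\rho(c)\ge\mathbb E_{Q_l}[c]$, with equality at $c_l$. After this substitution, the terms at $x_0$ and $x_1$ cancel and the term at $x_\infty$ is nonnegative. Therefore

$$
J_l(c)-J_l(c_l)\ge\frac14(\alpha_l-\kappa_l)\big(1-c(x_2)\big)+\frac\eta4\,\mathrm{err}_l(c)\ge\frac{\mathrm{err}_l(c)}{64n^2}.
$$

Lemma 3 applies with $\gamma=1/(64n^2)$. Since $\gamma/100=(80n)^{-2}$, it gives (4). ∎
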